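# The Limits of V-Statistic Methods for Sufficient Dimension Reduction With Normal Predictors

Claude

*Autonomous unpublished manuscript*

Many algorithms for sufficient dimension reduction use the responses only through a few sums whose terms involve one or two responses each. The Fourier method of Zhu and Zeng shows that such sums can recover the whole central subspace of a fixed regression. We determine how much information algorithms of this kind must lose in the worst case. The predictors are standard normal in fixed dimension $p$, and the regression depends on $q<p$ indices through a link of Hölder smoothness $s$. No eigenvalue condition is imposed. A procedure may compute $n^{o(1)}$ adaptively chosen statistics of order $r=2j$ in the responses. The statistics may depend arbitrarily on the predictors, and each is randomly rounded at a fraction $n^{-o(1)}$ of its standard error. We prove that the best attainable loss of explained variation is $n^{-4s/(4s+d)+o(1)}$, where
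$$d=\min_{\max(1,\,2q-p)\le l\le q}\Big\{2q-l+\frac{l(p-2q+l)}{j}\Big\}.$$
For known $q$ and $s$, a higher-order Fourier method attains this rate. The effective dimension $d$ equals $p$ at order two, is always at least $2p/r$, and tends to $q$ as $r$ grows. Within this class, therefore, no fixed order removes the curse of dimensionality.

KEY WORDS: Candidate matrix; Central subspace; Curse of dimensionality; Fourier transform; Minimax rate; Principal angles; V-statistic.

## 1. INTRODUCTION

Consider the regression of a response $Y$ on a predictor vector $\mathbf X\in\mathbb R^p$. Sufficient dimension reduction looks for a low-dimensional subspace $\mathcal S$ whose projection $P_{\mathcal S}\mathbf X$ retains what $\mathbf X$ says about $Y$. The smallest such subspace is the *central subspace* (Cook 1998). Its counterpart for $E[Y|\mathbf X]$ is the *central mean subspace* (Cook and Li 2002).

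The usual estimator is the leading eigenspace of a *candidate matrix*. Examples are sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), and principal Hessian directions (pHd; Li 1992). These three can miss directions. Zhu and Zeng (2006) used the Fourier transform to build candidate matrices that miss none. For normal predictors their estimates are V-statistics of order two, and they converge at the rate $\sqrt n$ with a fixed bandwidth and without any fit of the link function. Zeng and Zhu (2010) extended the method to other predictor distributions, and Xu, Jia, Chen, and Chen (2026) treated additive single-index models with merely measurable links. Yuan, Xu, Kpotufe, and Hsu (2023) obtained parametric rates from smoothed gradients. The structure adaptive method (SAM; Hristache, Juditsky, Polzehl, and Spokoiny 2001), minimum average variance estimation (MAVE; Xia, Tong, Li, and Zhu 2002), and kernel dimension reduction (KDR; Fukumizu, Bach, and Jordan 2009) pursue exhaustiveness by iteration.

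The $\sqrt n$ results suggest that a few simple statistics can reduce dimension, lose almost nothing, and escape the curse of dimensionality. However, their constants depend on the smallest nonzero eigenvalue of a population matrix. With a fixed bandwidth, this eigenvalue can be tiny along a direction that carries appreciable information. The results therefore leave open how much information is lost uniformly over a class of regressions, and whether other kernels, bandwidths, or iterations would lose less.

This article answers the question for normal predictors in fixed dimension. We define a class of procedures by the order of the statistics that they compute, with a mild limit on the number and precision of these statistics. Rounded versions of the methods above have order at most two. For each even order we find the optimal rate up to logarithmic factors. At order two the rate is governed by the ambient dimension $p$, even when there is a single index. Higher orders do better, through a sequence of regimes that reflect how two subspaces can nearly intersect. At every even order the optimal exponent is attained by Fourier statistics.

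The closest lower bounds come from learning theory. Damian, Pillaud-Vivien, Lee, and Bruna (2024) and Latourelle-Vigeant and Misiakiewicz (2026) studied statistical-query and low-degree barriers for index models as $p\to\infty$. Song, Zadik, and Bruna (2021) proved cryptographic hardness for periodic links in that regime. Here $p$ is fixed, the link ranges over a smoothness class, and the object sought is an exponent of $n$.

Several of our tools are borrowed. Pairwise correlations between alternatives are the standard route to query lower bounds (Feldman, Grigorescu, Reyzin, Vempala, and Xiao 2017; Brennan, Bresler, Hopkins, Li, and Schramm 2021), and queries on several observations were studied by Feldman and Ghazi (2017). We handle reuse of the sample by counting transcripts, as did Dwork et al. (2015). Priors with random signs come from nonparametric testing (Ingster and Suslina 2003), and the gradual reshaping of a weight function follows the idea of SAM. A predictive criterion similar to ours was used for order determination by Yu, Wang, Liu, and Zou (2026).

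Section 2 defines the loss and the procedures and states the main theorem. Section 3 gives the geometric fact behind both bounds, and Section 4 develops the lower bound. Sections 5 and 6 construct the optimal procedure. Examples and concluding remarks follow in Sections 7 and 8. All proofs are in the Appendix.

## 2. LOSS OF INFORMATION AND PROCEDURES OF ORDER $r$

### 2.1 The Model

Let $\mathbf X\sim\mathrm N(\mathbf 0,\mathbf I_p)$, with density $f$. Let $T$ be a nonconstant measurable map from the response space into the unit ball of a separable complex Hilbert space $\mathcal H$, and put $m(\mathbf x)=E[T(Y)|\mathbf X=\mathbf x]$. We measure the information lost by reducing to $\mathcal S$ by
$$L(\mathcal S)=E\big\|m(\mathbf X)-E[m(\mathbf X)\mid P_{\mathcal S}\mathbf X]\big\|^2. \tag{1}$$
This is the increase in the best mean squared error for predicting $T(Y)$.

Two choices of $T$ matter most. The first is $T(Y)=(\exp\{\imath t^\tau Y\})_t\in L^2(k(t)\,dt)$, where $k$ is a positive probability density and $\tau$ denotes transpose. Then $L(\mathcal S)=0$ exactly when $\mathcal S$ contains the central subspace, and $Y$ may be a vector. The second is $T(Y)=Y$ for a response in $[-1,1]$, which gives the central mean subspace.

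Fix $1\le q<p$, $s>0$, and $H>0$, and let $s_0=\lceil s\rceil-1$. The class $\mathcal P$ consists of the laws for which $m(\mathbf x)=g(\mathbf B^\tau\mathbf x)$, where $\mathbf B$ is $p\times q$ with orthonormal columns and $g$ is Hölder smooth. By this we mean that the partial derivatives of $g$ of orders $1,\dots,s_0$ are bounded in norm by $H$, and that those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $H$. The column space of $\mathbf B$ is denoted by $\mathcal S_0$. The data are $n$ independent copies $Z_i=(\mathbf x_i,y_i)$ of $Z=(\mathbf X,Y)$.

### 2.2 The Procedures

A *statistic of order $r$* is a real sum
$$V=\sum_{i_1,\dots,i_r}h_{i_1\cdots i_r}(y_{i_1},\dots,y_{i_r}), \tag{2}$$
where the functions $h$ may depend in any measurable way on $\mathbf x_1,\dots,\mathbf x_n$. Its *standard error* $\sigma(V)$, assumed finite, is its standard deviation when the functions $h$ are held fixed and the responses are drawn independently from the marginal law of $Y$. To *record $V$ with precision* $\epsilon\in(0,1]$ is to round it down to a grid of mesh $\epsilon\sigma(V)$ that has an independent uniform shift. If $\sigma(V)=0$, then no rounding is done.

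*Definition 1.* A procedure of order $r$, with $N$ statistics and precision $\epsilon$, observes all of the predictors and may randomize. It records at most $N$ statistics of order $r$ in succession, and it may choose each in the light of the earlier records. All may be computed from the same sample. It then returns a subspace $\hat{\mathcal S}$.

Some rounding is needed for order to mean anything. For binary responses, the first-order statistic $\sum_i2^{-i}y_i$ encodes the entire sample.

The definition is broad, as the following cases show.

- SIR and SAVE with fixed slices, and pHd, are functions of finitely many statistics of order one.
- The Fourier candidate matrices have order two. This remains so if the predictors are standardized or reweighted, or if their score function is estimated.
- Local linear coefficients are linear in the responses. An iteration of SAM or MAVE is thus a function of finitely many statistics of order two.
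- The KDR criterion and its gradient at a given subspace have order two.

After rounding, each of these methods is a procedure of order two with $N=n^{o(1)}$, provided that it uses $n^{o(1)}$ iterations, starting values, and tuning values.

### 2.3 The Main Result

For $r=2j$, define
$$d=\min_{\max(1,\,2q-p)\le l\le q}\Big\{2q-l+\frac{l(p-2q+l)}{j}\Big\},\qquad \alpha=\frac{4s}{4s+d}, \tag{3}$$
where $l$ runs over integers.

*Theorem 1.* Fix $p,q,s,H,T$, and an even order $r=2j$. There is a constant $C$ for which the following hold as $n\to\infty$.

1. For any $N=N_n$ and $\epsilon=\epsilon_n$, every procedure of order $r$ that returns a proper subspace of $\mathbb R^p$ satisfies
$$\sup_{P\in\mathcal P}P\Big\{L(\hat{\mathcal S})\ge n^{-\alpha}\big(N\epsilon^{-1}\log n\big)^{-C}\Big\}\to1 .$$
2. There is a procedure of order $r$, using $q$ and $s$, with $N=O(\log^2n)$, that returns a $q$-dimensional subspace and satisfies
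$$\inf_{P\in\mathcal P}P\big\{L(\hat{\mathcal S})\le n^{-\alpha}(\log n)^{C}\big\}\to1 .$$
This holds for every precision $\epsilon\le1$, and also without rounding.

For $r=1$, assertion 1 holds with $d=2p$.

Thus $\alpha$ is the optimal exponent among procedures of order $r$ with $N/\epsilon=n^{o(1)}$. The lower bound applies even to a procedure that discards only one direction.

We use the following conventions below. We write
$$\rho=\log n,\qquad \kappa=N\rho/\epsilon,\qquad \Omega=\lceil n^{2/(4s+d)}\rceil,$$
and take $n$ to be large. Constants $c$ and $C$ depend only on $p,q,s,H,T,r$ and may change from line to line, and $A\lesssim B$ means $A\le CB$. A quantity is *negligible* if it is smaller than every negative power of $n$, uniformly over $\mathcal P$. The set of points within distance $t$ of a subspace $\mathcal A$ is $\mathcal A^t$, and $Q_{\mathcal S}=\mathbf I_p-P_{\mathcal S}$.

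## 3. OVERLAP OF RANDOM SUBSPACES

The frequencies of a regression in $\mathcal P$ lie in $\mathcal S_0$. Two rapidly oscillating regressions are therefore correlated only if their subspaces nearly intersect. Let $\gamma_1\le\dots\le\gamma_q$ be the sines of the principal angles between two $q$-dimensional subspaces $\mathcal A$ and $\mathcal A'$. In a suitable orthonormal basis of $\mathcal A$,
$$\operatorname{dist}(\mathbf u,\mathcal A')^2=\sum_i\gamma_i^2u_i^2,\qquad \mathbf u\in\mathcal A. \tag{4}$$
The overlap of the two subspaces at frequency $1/\delta$ is measured by
$$\Phi_\delta=I_{[\gamma_1\le\delta]}\prod_{i=1}^q\max(\gamma_i,\delta)^{-1}.$$

*Proposition 1.* Let $\mathcal A$ be fixed, let $\mathcal A'$ be uniformly distributed, and let $0<\delta\le1/2$.

1. For each $l$ in the range in (3), $P(\gamma_l\le\delta)\gtrsim\delta^{\,l(p-2q+l)}$.
2. $E[\Phi_\delta^{\,j}]\lesssim\delta^{-j(2q-d)}\log^q(1/\delta)$.

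This explains (3). A near intersection of dimension $l$ has probability about $\delta^{l(p-2q+l)}$ and produces an overlap of about $\delta^{-l}$. A statistic of order $2j$ responds to the $j$th moment of the overlap. As $j$ grows, larger and rarer intersections come to dominate that moment.

## 4. THE LOWER BOUND

Choose two response values with different images under $T$, and label them $\pm1$. We consider the laws
$$P(Y=y\mid\mathbf X=\mathbf x)=\{1+y\theta(\mathbf x)\}/2,\qquad y=\pm1. \tag{5}$$
For these, $L(\mathcal S)$ is a fixed positive multiple of $E\operatorname{var}\{\theta(\mathbf X)|P_{\mathcal S}\mathbf X\}$. Write $\langle\theta,\theta'\rangle=E[\theta(\mathbf X)\theta'(\mathbf X)]$. The next result shows that the $r$th moment of this correlation limits every procedure of order $r$, whatever use it makes of the predictors.

*Proposition 2.* Let $r\ge1$ and $0<b\le1/\rho$. Let $\Pi$ be a prior such that almost every $\theta$ satisfies
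$$E[\theta(\mathbf X)]=0,\qquad \sup|\theta|\le b,\qquad \int|n\langle\theta,\theta'\rangle|^r\,\Pi(d\theta')\le b^r .$$
Then, for every procedure of order $r$, the joint law of $(\theta,\hat{\mathcal S})$ is within total variation distance $C\kappa^{r+1}b^{1/2}+o(1)$ of a law under which $\theta\sim\Pi$ is independent of $\hat{\mathcal S}$.

We apply this to a random Fourier series on a random subspace.

*Proposition 3.* Let $r$ be even, or let $r=1$ and $d=2p$. For $0<a\le\Omega^{-s}/\rho$, there is a prior $\Pi$ with the following properties.

1. Almost every $\theta$ is odd, satisfies $\sup|\theta|\le\rho a$, and defines through (5) a law in $\mathcal P$.
2. Almost every $\theta$ satisfies $\{\int|n\langle\theta,\theta'\rangle|^r\Pi(d\theta')\}^{1/r}\le\rho^Cna^2\Omega^{-d/2}$.
3. Uniformly over proper subspaces $\mathcal S$, $\Pi\{L(\mathcal S)\ge ca^2\}\to1$.

## 5. FOURIER STATISTICS OF HIGHER ORDER

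### 5.1 The Spectrum

Let $\lambda=(1+1/\rho)/2$, $w(\mathbf x)=\exp\{-\lambda|\mathbf x|^2/2\}$, and $W=w/f$. The weighting of Zhu and Zeng (2006) corresponds to $\lambda=1$. Our choice makes $w^2$ comparable to $f$ over the range of the data, while
$$W(\mathbf x)^2f(\mathbf x)=(2\pi)^{p/2}\exp\{-|\mathbf x|^2/2\rho\} \tag{6}$$
remains bounded and integrable. Define
$$\zeta(Z,\boldsymbol\omega)=T(Y)W(\mathbf X)\exp\{\imath\boldsymbol\omega^\tau\mathbf X\},\qquad \psi(\boldsymbol\omega)=E[\zeta(Z,\boldsymbol\omega)],\qquad \mu(D)=\int_D\|\psi(\boldsymbol\omega)\|^2d\boldsymbol\omega .$$
Then $\psi$ is the Fourier transform of $mw$, and $\mu(D)$ is the energy in the frequency set $D$.

*Proposition 4.* For $R\ge1$, $\mu\{|\boldsymbol\omega|>R\}\lesssim R^{-2s}$. The energy outside $\mathcal S_0^\rho$ is negligible.

### 5.2 Detecting Energy Near an Unknown Subspace

Let $D$ be a Borel subset of the shell $A_R=\{R<|\boldsymbol\omega|\le2R\}$. A direct estimate of $\mu(D)$ collects noise from all of $D$, although the energy lies near a $q$-dimensional subspace. To exploit this concentration, let $\mathcal A$ be a uniformly distributed $q$-dimensional subspace, and put
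$$\Theta(D)=E_{\mathcal A}\big[\mu(D\cap\mathcal A^{2\rho})^j\big]. \tag{7}$$
Let $\pi(\boldsymbol\omega_1,\dots,\boldsymbol\omega_j)$ be the probability that $\mathcal A^{2\rho}$ contains all $j$ frequencies. Then $\Theta(D)$ is the expectation of
$$h_D=\operatorname{Re}\int_{D^j}\pi(\boldsymbol\omega_1,\dots,\boldsymbol\omega_j)\prod_{i=1}^j\big\langle\zeta(Z_{2i-1},\boldsymbol\omega_i),\zeta(Z_{2i},\boldsymbol\omega_i)\big\rangle_{\mathcal H}\,d\boldsymbol\omega_1\cdots d\boldsymbol\omega_j .$$
Let $\hat\Theta(D)$ be the average of $h_D$ over ordered tuples of distinct observations from a batch of size $n_1\gtrsim n/\rho$. It is a statistic of order $2j$.

*Proposition 5.* Let $16\rho\le R\le\Omega$, $D\subseteq A_R$, and $v_R=(R^{q-d/2}/n)^j$.

1. $\Theta(D)\gtrsim R^{j(q-d)}\mu(D\cap\mathcal S_0^\rho)^j$.
2. $\operatorname{var}\{\hat\Theta(D)\}\le\rho^{-4}\Theta(D)^2+\rho^Cv_R^2$.

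Up to logarithms, the statistic thus detects energy of size $R^{d/2}/n$, however that energy is spread along $\mathcal S_0$.

### 5.3 The Candidate Matrix

Let $\mathcal K$ be a symmetric convex body containing the unit ball. Denote its volume by $|\mathcal K|$, its norm by $\|\cdot\|_{\mathcal K}$, and its support function by $h_{\mathcal K}(\mathbf v)=\max_{\boldsymbol\omega\in\mathcal K}\mathbf v^\tau\boldsymbol\omega$. By John's theorem there is a positive definite matrix $\boldsymbol\Lambda$ with
$$h_{\mathcal K}(\mathbf v)^2\le\mathbf v^\tau\boldsymbol\Lambda\mathbf v\le p\,h_{\mathcal K}(\mathbf v)^2 .$$
Put $K(\boldsymbol\omega)=\min\{1,(2-\|\boldsymbol\omega\|_{\mathcal K})_+\}$. Following Zhu and Zeng (2006), define the $\mathcal H^p$-valued function $\boldsymbol\phi$ and the matrix $\mathbf M$ by
$$\boldsymbol\phi(\boldsymbol\omega)=E[(\lambda\mathbf X-\imath\boldsymbol\omega)\zeta(Z,\boldsymbol\omega)],\qquad \mathbf M_{ik}=\operatorname{Re}\int\langle\phi_i(\boldsymbol\omega),\phi_k(\boldsymbol\omega)\rangle_{\mathcal H}K(\boldsymbol\omega)^2d\boldsymbol\omega. \tag{8}$$
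Let $\hat{\mathbf M}$ be the corresponding U-statistic of order two from a batch of size $n_1$. The statistics that we record are the entries of $\boldsymbol\Lambda^{-1/2}\hat{\mathbf M}\boldsymbol\Lambda^{-1/2}$ on and above the diagonal.

*Proposition 6.*

1. $\operatorname{tr}(Q_{\mathcal S_0}\mathbf M)=0$, and every subspace $\mathcal S$ satisfies $L(\mathcal S)\lesssim\operatorname{tr}(Q_{\mathcal S}\mathbf M)+\mu(\mathcal K^c)+n^{-1}$.
2. With probability $1-O(1/\rho)$, with or without rounding,
$$|\mathbf v^\tau(\hat{\mathbf M}-\mathbf M)\mathbf v|\le\tfrac12\mathbf v^\tau\mathbf M\mathbf v+\rho^Cn^{-1}|\mathcal K|^{1/2}\,\mathbf v^\tau\boldsymbol\Lambda\mathbf v\qquad\text{for all }\mathbf v .$$

We therefore need a body $\mathcal K$ that holds nearly all of the energy and is thin in every direction orthogonal to $\mathcal S_0$.

## 6. IMPLEMENTATION

The following procedure finds such a body by repeated halving. The constants $C_1$ and $C_2$ are taken sufficiently large.

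0. Let $t_*=\lceil\log_2\Omega\rceil$, and form $t_*+1$ disjoint batches of size $n_1=\lfloor n/(t_*+1)\rfloor$. Let $\mathcal K_0$ be the ball of radius $\Omega$. Carry out steps 1 and 2 for $t=0,\dots,t_*-1$.
1. Partition $\mathcal K_t$ into at most $9^p$ Borel sets, each contained in a translate of $\mathcal K_t/4$. Intersect them with the shells $A_R$, where $R=16\rho\,2^i<\Omega$ and $i\ge0$.
2. For each resulting set $D$, record $\hat\Theta(D)$ from batch $t$. Call $D$ *active* if the record exceeds $\tau_R=\rho^{C_1}v_R$. Let $\mathcal K_{t+1}$ be the closed convex hull of the active sets, their reflections in the origin, and the ball of radius $16\rho$.
3. With $\mathcal K=\mathcal K_{t_*}$, compute $\boldsymbol\Lambda$, and obtain $\hat{\mathbf M}$ from the last batch.
4. Return the span of $q$ leading eigenvectors of $\hat{\mathbf M}+\nu\boldsymbol\Lambda$, where $\nu=\rho^{C_2}\Omega^{q/2}/n$.

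The partition in step 1 exists by the usual volume bound on covering numbers. The procedure records $O(\rho^2)$ statistics of order at most $r$, and it never fits the link function.

## 7. EXAMPLES

*Example 1.* At order two, (3) gives $d=p$ for every $q$. The rounded methods listed in Section 2.2 therefore cannot achieve an exponent above $4s/(4s+p)$, however they are tuned. The iterated Fourier method of Section 6 achieves it. Procedures of order one cannot exceed $2s/(2s+p)$, which is the exponent for fitting an unrestricted regression in $p$ variables (Stone 1982).

*Example 2.* For a single index, $d=1+2(p-1)/r$. In general, (3) implies
$$d>q,\qquad \frac{2p}{r}\le d\le q+\frac{2q(p-q)}{r}.$$
Hence $\alpha\le2sr/p$, and the order must grow in proportion to $p$ if the exponent is to stay away from zero. Every order is also improved on by some higher order.

It is natural to compare $\alpha$ with $2s/(2s+q)$, the exponent for fitting the link when $\mathbf B$ is known. The exponent $\alpha$ is the larger one exactly when $d<2q$, that is, when $r>2(p-2q+1)$.

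*Example 3.* The simulations of Zhu and Zeng (2006) have $p=10$ and $q=2$. Here $d=\min(3+7/j,\;2+16/j)$. Near intersections in a line govern the rate for $j\le9$, and near coincidence of the two planes governs it for $j\ge9$. For $s=2$ the values are as follows.

| Order $r$ | 2 | 4 | 6 | 14 | 32 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $d$ | 10 | 6.5 | 5.33 | 4 | 3 | 2 |
| $\alpha$ | .444 | .552 | .600 | .667 | .727 | .800 |

## 8. CONCLUSION

For normal predictors in fixed dimension, we have found the best exponent of information loss for procedures that use $n^{o(1)}$ rounded statistics of a given even order. Exhaustiveness for each fixed regression is available at order two. Uniform control of the loss is more demanding, and its cost in ambient dimension is given by (3). Fourier statistics attain the optimal exponent at every even order.

The procedure of Section 6 is meant to establish attainability, and we make no claim about its performance at moderate sample sizes. We have not determined the logarithmic factors. The exponents for odd orders $r\ge3$ are only bracketed by those of the neighboring even orders. Other open questions are the exact trade-off when $N$ is a power of $n$ and the rates attainable when the predictor distribution is unknown.

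## APPENDIX: PROOFS

### Proof of Proposition 1

Let $l_0=\max(0,2q-p)$. The first $l_0$ sines vanish. On the ordered region, the others have density proportional to
$$\prod_{i>l_0}\gamma_i^{|p-2q|}(1-\gamma_i^2)^{-1/2}\prod_{l_0<i<k}(\gamma_k^2-\gamma_i^2).$$
This is due to James (1954). When $2q>p$, it is applied to the orthogonal complements, which have the same nonzero angles. Put $e_i=p-2q+2i-1$. Then $e_i\ge1$ for $i>l_0$, and $\sum_{l_0<i\le l}e_i=l(p-2q+l)$.

1. Restrict $\gamma_i/\delta$, for $l_0<i\le l$, to fixed disjoint closed subintervals of $(0,1)$, taken in increasing order. Restrict $\gamma_i$, for $i>l$, to such subintervals of $(3/4,1)$. The density integrates over this set to at least $c\delta^{l(p-2q+l)}$.

2. Because $\gamma_k^2-\gamma_i^2\le\gamma_k^2$, the density is at most $C\prod_{i>l_0}\gamma_i^{e_i-1}(1-\gamma_i^2)^{-1/2}$. Drop the ordering and integrate each variable separately. An index $i\le l_0$ contributes $\delta^{-j}$. An index $i>l_0$ contributes at most $C\delta^{-(j-e_i)_+}\log(1/\delta)$. If $l_0=0$, then the indicator improves the contribution of $i=1$ to $C\delta^{-(j-e_1)}$. Because $j-e_i$ decreases in $i$, the total power of $1/\delta$ is
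$$\max_{\max(1,l_0)\le l\le q}\{jl-l(p-2q+l)\}=j(2q-d).$$

### Proof of Proposition 2

*Step 1: A bound that is uniform over coefficients.* For $I\subseteq\{1,\dots,n\}$, regard $\theta_I=\prod_{i\in I}\theta(\mathbf x_i)$ as an element of $L^2(\Pi)$. Put $\Gamma_k=\sum_{|I|=k}\theta_I\otimes\theta_I$. For all real coefficients $t_I$,
$$\int\Big(\sum_{|I|=k}t_I\theta_I\Big)^2\Pi(d\theta)\le\|\Gamma_k\|\sum_It_I^2, \tag{A.1}$$
where $\|\cdot\|$ is the operator norm. We show that
$$E\|\Gamma_k\|\lesssim b,\qquad1\le k\le r. \tag{A.2}$$

Let $S$ be a sum of independent nonnegative definite matrices, each of norm at most $\beta$. Lemmas 3.4 and 5.8 of Tropp (2012) give $E\operatorname{tr}e^{S/\beta}\le\operatorname{tr}e^{2ES/\beta}$. Subtract the trace of the identity, use $e^x-1\le xe^x$, and apply Jensen's inequality. The result is
$$E\|S\|\le2\|ES\|+\beta\log(1+2\operatorname{tr}ES/\beta). \tag{A.3}$$
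The dimension does not appear, so finite-dimensional compression extends (A.3) to trace-class operators.

Color the indices independently and uniformly with $k$ colors. Up to the factor $k^k/k!$, the operator $\Gamma_k$ is the expected sum over those $I$ that contain every color. Convexity and positivity then give
$$E\|\Gamma_k\|\lesssim E\|G_1\circ\dots\circ G_k\|.$$
Here the $G_i$ are independent copies of the kernel $G(\theta,\theta')=\sum_{i\le n}\theta(\mathbf x_i)\theta'(\mathbf x_i)$, and $\circ$ is the pointwise product of kernels.

Let $\bar G=EG=n\langle\theta,\theta'\rangle$. Let $F$ be a fixed nonnegative definite kernel with diagonal at most $n^r$. Each of the $n$ summands of $G\circ F$ is $F$ multiplied on both sides by a function bounded by $b$. So (A.3) applies with $\beta=b^2(\|F\|+1)$ and gives
$$E\|G\circ F\|\le2\|\bar G\circ F\|+Cb^2\rho(\|F\|+1).$$
For $k+i\le r$, put $u_{k,i}=E\|G_1\circ\dots\circ G_k\circ\bar G^{\circ i}\|$. By conditioning,
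$$u_{k,i}\le2u_{k-1,i+1}+Cb(u_{k-1,i}+1).$$
We have $u_{0,0}=1$. Schur's test and the hypothesis give $u_{0,i}\le b^i$ for $1\le i\le r$. Induction on $k$ shows that $u_{k,i}\lesssim b$ whenever $k+i\ge1$, which proves (A.2).

*Step 2: One statistic.* Let $\mathbf y^0$ be a vector of fair signs, independent of $\theta$ and of the predictors. Independently for each $i$, set $y_i=y_i^0$ with probability $1-b$, and otherwise draw a new sign with mean $\theta(\mathbf x_i)/b$. Then $\mathbf y$ follows (5). With $\mathbf z=(1-b)\mathbf y^0$, write
$$y_i=z_i+\theta(\mathbf x_i)+\eta_i .$$
Given $\theta$, $\mathbf y^0$, and the predictors, the $\eta_i$ are independent and centered, with variances at most $4b\le1$.

On signs, a statistic of order $r$ is a multilinear polynomial $V(\mathbf y)=\sum_{|A|\le r}v_A\prod_{i\in A}y_i$. The marginal law of $Y$ is uniform for almost every $\theta$, so $\sigma(V)^2=\sum_{A\ne\emptyset}v_A^2$ does not depend on $\theta$. Let $\partial_A$ denote the mixed partial derivative in the variables of $A$, and define
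$$\Delta_V^2=\{V(\mathbf y^0)-v_\emptyset\}^2+b^{-1}\{V(\mathbf z)-V(\mathbf y^0)\}^2+\sum_{A\neq\emptyset}\{\partial_AV(\mathbf z)\}^2 .$$
For fixed $V$, this is a sum of squares of polynomials of degree at most $r$ in $\mathbf y^0$, and its mean is at most $(1+r^2+2^r)\sigma(V)^2$. Such polynomials satisfy the hypercontractive inequality $\|\cdot\|_k\le(k-1)^{r/2}\|\cdot\|_2$ for $k\ge2$ (O'Donnell 2014, chap. 9). Together with the inequalities of Minkowski and Markov, this yields
$$P\{\Delta_V>t\sigma(V)\}\le C\exp(-ct^{2/r}). \tag{A.4}$$

Expanding $V$ at $\mathbf z$, with $\eta_A=\prod_{i\in A}\eta_i$, gives
$$V(\mathbf y)-V(\mathbf z)=\sum_{A\ne\emptyset}\eta_A\,\partial_AV(\mathbf z)+\sum_{k=1}^r\sum_A\eta_A\sum_{|I|=k,\ I\cap A=\emptyset}\theta_I\,\partial_{A\cup I}V(\mathbf z).$$
Condition on $\mathbf y^0$ and the predictors. The $\eta_A$ are orthogonal given $\theta$, so the first sum has mean square at most $4b\Delta_V^2$. By orthogonality and (A.1), the $k$th term of the second sum has mean square at most $2^r\|\Gamma_k\|\Delta_V^2$. Therefore
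$$E\big[\,|V(\mathbf y)-V(\mathbf y^0)|\;\big|\;\mathbf y^0,\mathbf x_1,\dots,\mathbf x_n\big]\lesssim\Big(b+\sum_k\|\Gamma_k\|\Big)^{1/2}\Delta_V. \tag{A.5}$$
This bound also holds when $V$ is chosen as a function of the conditioning variables.

*Step 3: Adaptivity.* Run the procedure on $\mathbf y$ and on $\mathbf y^0$, with the same predictors, grid shifts, and randomization. The second run is independent of $\theta$. It suffices to bound the probability that the two runs differ.

Fix the predictors, the shifts, and the randomization, so that the procedure becomes a decision tree of depth at most $N$. At each node, keep only the records that arise from values within $\kappa^r\sigma(V)$ of $v_\emptyset$. The pruned tree has at most $N(4\kappa^{r+1})^N$ query nodes. Because $N\le\kappa$ and $\kappa\ge\rho$, (A.4) and a union bound show that, with probability $1-o(1)$, $\Delta_V\le\kappa^r\sigma(V)$ at all of them. On this event the run on $\mathbf y^0$ stays in the pruned tree, so every statistic that it uses obeys this bound.

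The runs can first differ only when some statistic $V$ of the run on $\mathbf y^0$ has different records at $\mathbf y$ and $\mathbf y^0$. The shift used for $V$ is independent of $V$, $\mathbf y$, and $\mathbf y^0$. Given these, the records differ with probability at most $|V(\mathbf y)-V(\mathbf y^0)|/\{\epsilon\sigma(V)\}$, and they agree if $\sigma(V)=0$. By (A.5) and (A.2), the total probability is at most $CN\epsilon^{-1}\kappa^rb^{1/2}+o(1)$. This proves the proposition.

### Proof of Proposition 3

First let $r=2j$. Take $\mathbf B$ uniformly distributed and independent fair signs $\xi_{\mathbf z}$, and put
$$\theta(\mathbf x)=a\Omega^{-q/2}\sum_{\mathbf z\in\{\Omega+1,\dots,2\Omega\}^q}\xi_{\mathbf z}\sin(\mathbf z^\tau\mathbf B^\tau\mathbf x).$$
We will condition this prior on two events whose probabilities tend to one.

1. Apply Hoeffding's inequality on a grid of the period cube that has polynomially many points. With probability $1-o(1)$, all derivatives of the link of order $k\le\lceil s\rceil$ are bounded by $Ca\Omega^k\rho^{1/2}$. Its Hölder constant is then at most $Ca\Omega^s\rho^{1/2}=o(1)$. This is the first event.

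2. For any two frequencies,
$$E[\sin(\boldsymbol\omega^\tau\mathbf X)\sin(\boldsymbol\omega'^\tau\mathbf X)]=\tfrac12\big(e^{-|\boldsymbol\omega-\boldsymbol\omega'|^2/2}-e^{-|\boldsymbol\omega+\boldsymbol\omega'|^2/2}\big). \tag{A.6}$$
For an independent copy $\theta'$, with column space $\mathcal A'$, it follows that
$$\langle\theta,\theta'\rangle=a^2\Omega^{-q}\sum_{\mathbf z,\mathbf z'}\xi_{\mathbf z}\xi'_{\mathbf z'}c_{\mathbf z\mathbf z'},\qquad \sum_{\mathbf z'}c_{\mathbf z\mathbf z'}^2\lesssim\exp\{-\operatorname{dist}(\mathbf B\mathbf z,\mathcal A')^2\}.$$
Let $\delta=\rho/\Omega$. By (4), the distance can be at most $\rho$ only if $\gamma_1\le\delta$ and $\mathbf z$ lies in a rotated box with sides $C\rho/\max(\gamma_i,\delta)$. These sides exceed one, so at most $C\rho^q\Phi_\delta$ lattice points qualify. The other points contribute a negligible amount. Hypercontractivity in the signs and Proposition 1 give
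$$E|n\langle\theta,\theta'\rangle|^{2j}\le\rho^C(na^2\Omega^{-q})^{2j}\,\Omega^{j(2q-d)}=\rho^C(na^2\Omega^{-d/2})^{2j}.$$
By Markov's inequality, with probability at least $1-1/\rho$ the conditional moment given $\theta$ is at most $\rho$ times this bound. This is the second event. Conditioning on both events multiplies the prior by at most two, so assertions 1 and 2 hold.

3. The sines are orthogonal on $[-\pi,\pi]^q$, where the normal density is bounded below. Hence $\langle\theta,\theta\rangle\ge ca^2$ always. Let $\mathbf v$ be a unit vector orthogonal to $\mathcal S$, and let $\bar\theta$ be the conditional mean of $\theta(\mathbf X)$ given the projection of $\mathbf X$ on $\mathbf v^\perp$. Then $L(\mathcal S)\gtrsim\langle\theta,\theta\rangle-\langle\bar\theta,\bar\theta\rangle$. Taking this conditional mean damps the frequency $\boldsymbol\omega$ by $\exp\{-(\mathbf v^\tau\boldsymbol\omega)^2/2\}$. The prior mean of $\langle\bar\theta,\bar\theta\rangle$ is therefore at most
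$$2a^2\max_{\mathbf z}E\exp\{-(\mathbf v^\tau\mathbf B\mathbf z)^2\}=o(a^2),$$
uniformly in $\mathbf v$. Markov's inequality gives assertion 3.

For $r=1$, take $\theta(\mathbf x)=a\sin(\boldsymbol\omega^\tau\mathbf x)$, with $\boldsymbol\omega$ uniform on $A_\Omega$. Assertions 1 and 3 follow in the same way. By (A.6), $\int|\langle\theta,\theta'\rangle|\Pi(d\theta')\lesssim a^2\Omega^{-p}$, which is assertion 2 with $d=2p$.

### Proof of Proposition 4

By the Leibniz rule, translating $\partial_i^{s_0}(mw)$ by a vector of length $t\le1$ changes it by at most $Ct^{s-s_0}$ in $L^2$. Translate by $1/(2R)$ along the $i$th axis and apply Plancherel's theorem. This bounds the energy in $A_R\cap\{|\omega_i|\ge R/\sqrt p\}$ by $CR^{-2s}$. Summing over $i$ and over dyadic shells proves the first statement.

Because $m$ is constant along $\mathcal S_0^\perp$, the measure $\mu$ is the product of a measure of bounded mass on $\mathcal S_0$ and the law $\mathrm N(\mathbf 0,\lambda\mathbf I/2)$ on $\mathcal S_0^\perp$. The energy outside $\mathcal S_0^\rho$ is thus at most $Ce^{-c\rho^2}$.

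### Proof of Proposition 5

1. Let $l$ attain the minimum in (3). Let $\mathcal G$ be the set of subspaces $\mathcal A$ with $\gamma_l\le1/R$ relative to $\mathcal S_0$. For $\mathcal A\in\mathcal G$, there is an $l$-dimensional subspace $\mathcal V\subseteq\mathcal S_0$ such that $\operatorname{dist}(\mathbf v,\mathcal A)\le|\mathbf v|/R$ for all $\mathbf v\in\mathcal V$.

Let $O$ be a uniformly distributed orthogonal map of $\mathcal S_0$, extended by the identity on $\mathcal S_0^\perp$. Take $\boldsymbol\omega\in D\cap\mathcal S_0^\rho$. With probability at least $cR^{-(q-l)}$, the point $P_{\mathcal S_0}\boldsymbol\omega$ lies within distance one of $O\mathcal V$. In that case $\operatorname{dist}(\boldsymbol\omega,O\mathcal A)\le\rho+3\le2\rho$. By Jensen's inequality,
$$E_O\big[\mu\{D\cap(O\mathcal A)^{2\rho}\}^j\big]\gtrsim R^{-j(q-l)}\mu(D\cap\mathcal S_0^\rho)^j .$$
The uniform law is invariant under $O$, and $\mathcal G$ has probability at least $cR^{-l(p-2q+l)}$ by Proposition 1. Integrating over $\mathcal G$ proves the assertion, because $j(q-l)+l(p-2q+l)=j(d-q)$.

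2. The usual variance bound for U-statistics gives
$$\operatorname{var}\{\hat\Theta(D)\}\lesssim\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}n_1^{-|J|}\,E\big|E[h_D\mid Z_i,\ i\in J]\big|^2 .$$
Fix $J$ and put $k=|J|$. Among the $j$ pairs $\{2i-1,2i\}$, let $k_2$, $k_1$, and $k_0$ be the numbers that have two, one, and no members in $J$. Write $\mu_{\mathcal A}=\mu(D\cap\mathcal A^{2\rho})$. For the frequencies of the $k_1+k_2$ pairs that meet $J$, define
$$F=E_{\mathcal A}\Big[\mu_{\mathcal A}^{k_0}\prod_iI_{[\boldsymbol\omega_i\in D\cap\mathcal A^{2\rho}]}\Big]\bigotimes_i\psi(\boldsymbol\omega_i).$$
The tensor product runs over the $k_1$ pairs with one member in $J$, with conjugation where needed.

Because $\|T\|\le1$, the conditional expectation of $h_D$ is bounded by $\prod_{i\in J}W(\mathbf x_i)$ times the norm of the Fourier transform of $F$. The transform is evaluated at $\mathbf x_{2i-1}-\mathbf x_{2i}$ for a full pair, and at plus or minus the remaining predictor for a half pair. In each full pair, integrate one variable against (6). For all other variables, bound (6) by a constant and use Plancherel's theorem. The second moment is then at most $\rho^C\|F\|_{L^2}^2$. With an independent copy $\mathcal A'$ and $D'=D\cap\mathcal A^{2\rho}\cap\mathcal A'^{2\rho}$,
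$$\|F\|_{L^2}^2=E\big[|D'|^{k_2}\mu(D')^{k_1}(\mu_{\mathcal A}\mu_{\mathcal A'})^{k_0}\big].$$

Let $\delta=8\rho/R$. If $\boldsymbol\omega\in D'$, then $\mathbf u=P_{\mathcal A}\boldsymbol\omega$ satisfies $R/2\le|\mathbf u|\le2R$ and $\operatorname{dist}(\mathbf u,\mathcal A')\le4\rho$. By (4), $\gamma_1\le\delta$ and $|u_i|\le16\rho/\max(\gamma_i,\delta)$. Thus $|D'|\lesssim\rho^p\Phi_\delta$. Moreover, $\Phi_\delta\ge1$ whenever $D'$ is nonempty, so $\mu(D')\le(\Phi_\delta\mu_{\mathcal A}\mu_{\mathcal A'})^{1/2}$. Hölder's inequality now gives
$$\|F\|_{L^2}^2\le\rho^CE\big[\Phi_\delta^{k/2}(\mu_{\mathcal A}\mu_{\mathcal A'})^{j-k/2}\big]\le\rho^C\big(E\Phi_\delta^{\,j}\big)^{k/r}\,\Theta(D)^{2-2k/r}.$$
By Proposition 1, the term of the variance indexed by $J$ is at most $\rho^Cv_R^{2k/r}\Theta(D)^{2-2k/r}$. Young's inequality completes the proof.

### Proof of Proposition 6

1. For $\mathbf v\perp\mathcal S_0$, integration along $\mathbf v$ gives $\mathbf v^\tau\boldsymbol\phi=0$, because
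$$\int(\lambda x-\imath t)e^{-\lambda x^2/2+\imath tx}\,dx=0 .$$
Hence $\operatorname{tr}(Q_{\mathcal S_0}\mathbf M)=0$.

Define $m_K$ by requiring that $m_Kw$ have Fourier transform $K\psi$. By Plancherel's theorem, $\int\|m-m_K\|^2w^2\lesssim\mu(\mathcal K^c)$. For a unit vector $\mathbf v$, we have $(\partial_{\mathbf v}m_K)w=(\partial_{\mathbf v}+\lambda\mathbf v^\tau\mathbf x)(m_Kw)$. The Fourier transform of this function is
$$K\,\mathbf v^\tau\boldsymbol\phi-\imath\lambda(\partial_{\mathbf v}K)\psi .$$
The derivative $\partial_{\mathbf v}K$ is bounded by one and vanishes almost everywhere on $\mathcal K$. Therefore
$$\int\|\partial_{\mathbf v}m_K\|^2w^2\lesssim\mathbf v^\tau\mathbf M\mathbf v+\mu(\mathcal K^c).$$
The weight $w^2$ is proportional to an isotropic normal density. The Gaussian Poincaré inequality along $\mathcal S^\perp$ yields a function $\tilde g$ with
$$\int\|m(\mathbf x)-\tilde g(P_{\mathcal S}\mathbf x)\|^2w(\mathbf x)^2d\mathbf x\lesssim\operatorname{tr}(Q_{\mathcal S}\mathbf M)+\mu(\mathcal K^c).$$
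Projecting $\tilde g$ onto the unit ball of $\mathcal H$ does not increase the left side. Finally, $f\lesssim w^2$ on $\{|\mathbf x|^2\le4\rho\}$, and the complement of this set has probability $O(1/n)$. The bound on $L(\mathcal S)$ follows.

2. Let $\Xi$ be the random linear map that sends $\mathbf v$ to the function $K(\boldsymbol\omega)\,\mathbf v^\tau(\lambda\mathbf X-\imath\boldsymbol\omega)\zeta(Z,\boldsymbol\omega)$. We regard its target $L^2(\mathbb R^p;\mathcal H)$ as a real Hilbert space. Put $\Xi_0=E\Xi$, and let $\bar\Xi$ be the batch average of $\Xi-\Xi_0$. Then $\mathbf M=\Xi_0^*\Xi_0$, and the Hoeffding decomposition is
$$\hat{\mathbf M}-\mathbf M=\Xi_0^*\bar\Xi+\bar\Xi^*\Xi_0+\mathbf R,$$
with $\mathbf R$ degenerate. Let $P_0$ be the projection on the range of $\Xi_0$, which has dimension at most $p$. Then
$$2|\langle\Xi_0\mathbf v,\bar\Xi\mathbf v\rangle|\le\tfrac12\mathbf v^\tau\mathbf M\mathbf v+2\|P_0\bar\Xi\mathbf v\|^2 .$$

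Let $\mathbf v$ and $\mathbf v'$ be columns of $\boldsymbol\Lambda^{-1/2}$. Then $|\mathbf v|\le1$, and $|\mathbf v^\tau\boldsymbol\omega|\le2$ on the support of $K$. By (6), both the supremum and the integral of $(1+|\mathbf x|^2)W^2f$ are at most $\rho^C$. For a unit vector $e$ of the target space and independent copies $\Xi_1,\Xi_2$, Plancherel's theorem thus gives
$$E\langle e,\Xi\mathbf v\rangle^2\le\rho^C,\qquad E\langle\Xi_1\mathbf v,\Xi_2\mathbf v'\rangle^2\le\rho^C|\mathcal K|.$$
In Hilbert–Schmidt norm, it follows that
$$E\|P_0\bar\Xi\boldsymbol\Lambda^{-1/2}\|^2\le\rho^C/n,\qquad E\|\boldsymbol\Lambda^{-1/2}\mathbf R\boldsymbol\Lambda^{-1/2}\|^2\le\rho^C|\mathcal K|/n^2 .$$

A rounding error is at most $\sigma(V)$, and $E[\sigma(V)^2]$ is at most the variance of $V$ when $Y$ is independent of $\mathbf X$. Under that law $m$ is constant, so $\Xi_0=0$ and the variance of each recorded entry is at most $\rho^C|\mathcal K|/n^2$. Markov's inequality proves the assertion.

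### Proof of Theorem 1

1. Take $b=\kappa^{-2r-4}$ and $a=\Omega^{-s}\kappa^{-C_0}$. We have $n\Omega^{-2s-d/2}\le1$ and $\kappa\ge\rho$. So, for large $C_0$, the prior of Proposition 3 meets the conditions of Proposition 2. The pair $(\theta,\hat{\mathcal S})$ is then within distance $o(1)$ of an independent pair. By assertion 3 of Proposition 3, $L(\hat{\mathcal S})\ge ca^2$ with probability tending to one under the prior, and hence along some sequence of laws in $\mathcal P$. Finally, $ca^2\ge n^{-\alpha}\kappa^{-C}$. The same argument covers $r=1$.

2. Consider a set $D$ tested in step 2 of Section 6, and condition on the earlier rounds. The law under which $Y$ is independent of $\mathbf X$ belongs to $\mathcal P$, and its energy in $D$ is negligible. Proposition 5, applied to that law, gives $E[\sigma\{\hat\Theta(D)\}^2]\le\rho^Cv_R^2$. Apply Proposition 5 also to the true law, and use Chebyshev's inequality. For large $C_1$, with probability $1-O(\rho^{-3})$, the record differs from $\Theta(D)$ by at most $\Theta(D)/2+\tau_R/2$. With probability $1-O(1/\rho)$, this holds for all $O(\rho^2)$ tested sets, and we work on that event.

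If $D$ misses $\mathcal S_0^\rho$, then $\Theta(D)\le\mu(D)^j$ is negligible, so $D$ is inactive. If $D$ is inactive, then $\Theta(D)\le3\tau_R$, and Propositions 4 and 5 give $\mu(D)\le\rho^CR^{d/2}/n$. The bodies $\mathcal K_t$ decrease, and $\mathcal K_t\setminus\mathcal K_{t+1}$ is covered by inactive sets. Hence
$$\mu(\mathcal K^c)\lesssim\Omega^{-2s}+\rho^C\Omega^{d/2}/n\le\rho^Cn^{-\alpha}. \tag{A.7}$$

Let $\mathbf v$ be a unit vector orthogonal to $\mathcal S_0$. Every active set meets $\mathcal S_0^\rho$ and lies in a translate of $\mathcal K_t/4$. It follows that
$$h_{\mathcal K_{t+1}}(\mathbf v)\le\max\{16\rho,\ \rho+h_{\mathcal K_t}(\mathbf v)/2\}.$$
By induction, $h_{\mathcal K_t}(\mathbf v)\le16\rho+2^{-t}\Omega$, and so $h_{\mathcal K}(\mathbf v)\le17\rho$. Consequently,
$$|\mathcal K|\lesssim\Omega^q\rho^{p-q},\qquad\operatorname{tr}(Q_{\mathcal S_0}\boldsymbol\Lambda)\lesssim\rho^2 .$$

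The last batch is independent of $\mathcal K$. For large $C_2$, Proposition 6 shows that, with probability $1-O(1/\rho)$,
$$\tfrac12\mathbf M\preceq\hat{\mathbf M}+\nu\boldsymbol\Lambda\preceq\tfrac32\mathbf M+2\nu\boldsymbol\Lambda .$$
The output minimizes $\operatorname{tr}\{Q_{\mathcal S}(\hat{\mathbf M}+\nu\boldsymbol\Lambda)\}$ over $q$-dimensional subspaces. Comparison with $\mathcal S_0$ gives
$$\operatorname{tr}(Q_{\hat{\mathcal S}}\mathbf M)\le4\nu\operatorname{tr}(Q_{\mathcal S_0}\boldsymbol\Lambda)\le\rho^C\Omega^{q/2}/n\le\rho^Cn^{-\alpha},$$
because $q\le d$. Together with (A.7) and assertion 1 of Proposition 6, this yields $L(\hat{\mathcal S})\le\rho^Cn^{-\alpha}$. All of the bounds are uniform over $\mathcal P$, and the theorem follows.
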